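\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\sctO}{\widetilde{\mathcal{O}}}
\newcommand{\kt}{\widetilde{K}}
\newcommand{\lca}{\mathrm{lca}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\dps}{\textsc{dps}}
\newcommand{\pb}{\textsc{pb}}
\newcommand{\hpb}{\textsc{h-pb}}

\title{The Price of Efficiency in Learning\\ a Hierarchical Clustering from Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online prediction of triplet comparisons on $n$ items, in competition with the best hierarchical clustering in hindsight. With unlimited computation, the regret after $m$ rounds is $\sctO(\sqrt{nm})$. We determine what is possible in polynomial time. In the non-realizable setting, we give an efficient algorithm with regret $\scO(n^{3/4}\sqrt m\,\log^3 n)$ on every sequence, and we show that this rate is optimal up to $n^{o(1)}$ factors under the standard hardness hypothesis for noisy 3-XOR. In the realizable setting the computational gap almost disappears. An efficient algorithm makes $\scO(n\log^2 n)$ mistakes on trees of any shape and degree, against a known lower bound of $\Omega(n\log n)$, and each corrupted answer adds $\scO(\log n)$ mistakes.
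\end{abstract}

\section{Introduction}\label{s:intro}
A hierarchical clustering organizes items into nested groups. When the notion of similarity is held by human labelers, a common way to access it is through {\em triplets}: the labeler sees three items and says which one is the odd one out. A learning algorithm collects such answers in order to predict those it has not seen.

The statistical side of this task is well understood. Avdiukhin et al.~\cite{av+23} proved that hierarchies on $n$ items have Natarajan dimension $\Theta(n)$ and Littlestone dimension $\Theta(n\log n)$. Hence a nearly linear number of triplets suffices, in batch or online, with or without noise. The computational side is a different matter. A tree consistent with a noiseless sample is easy to find \cite{aho81}. The online and agnostic guarantees, however, come from generic learners that range over exponentially many trees. Finding a tree that fits inconsistent triplets is hard even approximately \cite{cdw15,cm23}, but this does not rule out efficient {\em prediction}, since a predictor need not be a tree.

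In this paper we ask how well a polynomial-time learner can predict triplets. A related problem is studied by Vitale, Rajagopalan and Gentile \cite{vrg19}, who locate an unknown cut of a {\em known} hierarchy by active queries. They access each internal node through the pairs of leaves having it as lowest common ancestor. They cope with unbalanced trees by peeling off one path at a time and running a binary search along it. In our problem the tree is unknown and the learner does not choose the questions, so these searches cannot be run. We use a heavy-path decomposition to {\em represent} the tree instead: a leaf is described by the few paths it meets, and by the outcomes of a binary search for its position. Whatever the height of the tree, triplet answers then become low-degree expressions in vectors of polylogarithmic norm.

\medskip\noindent{\bf Our contribution.}
In the realizable setting (Section~\ref{s:realizable}), we show that the answer to a triplet is determined, with constant margin, by linear scores over {\em pairs} of items. This gives an efficient algorithm making $\scO(n\log^2 n)$ mistakes, which is within a factor $\log n$ of optimal. The algorithm also tolerates adversarial corruptions.

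Our main results concern the non-realizable setting (Section~\ref{s:nonrealizable}), where three-way interactions can no longer be avoided. We give an efficient algorithm with regret $\sctO(n^{3/4}\sqrt m)$, and a matching conditional lower bound for every polynomial horizon $m\ge n$. Thus an efficient agnostic learner needs about $n^{3/2}$ triplets, where an unrestricted one needs about $n$. The main technical step is an online learner for third-order tensors that makes no assumption on how often pairs or triples recur. It also settles, as far as $n$ and $m$ are concerned, the three-variable case of Christiano's question on the reach of online local learning \cite{ch14b}.

\medskip\noindent{\bf Related work.}
For predictions that depend on two items, Hazan, Kale and Shalev-Shwartz \cite{hks12} and Christiano \cite{ch14a} showed that semidefinite relaxations give nearly optimal regret; see also \cite{aclr15}. Section~\ref{s:realizable} uses a dyadic factorization of orders as in \cite{hks12}, and the log-determinant regularizer of \cite{ch14a}. What is new there is the representation of trees.

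For three items, the exponent $3/2$ is familiar from tensor completion with uniformly random entries \cite{bm16}, and from the refutation of random and semirandom constraint systems \cite{aow15,agk21,hkm23}. We borrow from these works the step of squaring along one index and regrouping the others. They treat offline problems. The semirandom analyses also decompose the instance according to the frequencies of pairs, at a cost in the dependence on accuracy. We replace this decomposition by a potential function, which works online and yields the $\sqrt m$ rate. Our lower bound follows the approach of Daniely, Linial and Shalev-Shwartz \cite{dls13}, who derived a gap between efficient and inefficient sample complexity from the hardness of random constraint systems. Other work on learning trees is discussed in Appendix~\ref{as:intro}.

\section{Preliminaries and learning models}\label{s:prel}
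Let $L=\{1,\dots,n\}$ be the set of items, with $n\ge3$. A {\em hierarchy} is a rooted tree $T$ with leaves $L$ in which every internal node has at least two children. We write $L(v)$ for the set of leaves under node $v$. A triplet $\{a,b,c\}$ of distinct items has four possible answers. The answer of $T$ is $ab|c$ if some $L(v)$ contains $a$ and $b$ but not $c$, and likewise for $ac|b$ and $bc|a$. If none of these applies, the answer is $\bot$ (unresolved). Binary trees never answer $\bot$.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. We set $\Lambda=\lceil\log_2n\rceil+1$.

\medskip\noindent{\bf Paths.}
Let $\kt(v)$ be the number of internal nodes in the subtree of $v$ all of whose children are leaves, and let $\kt(T)$ be its value at the root. For a binary tree this is the number of pairs of sibling leaves, which is the largest value of the complexity measure in \cite{vrg19}. At each internal node we call {\em heavy} one child of maximal $\kt$. The other children, and the edges leading to them, are {\em light}. This variant of the decomposition in \cite{st83} partitions the internal nodes into $\kt(T)$ paths.

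Descending a light edge divides $\kt$ by at least two. So the largest number $d$ of light edges between the root and an internal node satisfies
\[
d\le\log_2\kt(T),
\]
and every leaf has at most $d+1\le\Lambda$ light edges above it.

\medskip\noindent{\bf Dichotomies.}
Given an ordering of the leaves, consider the complete binary search tree on the positions $1,\dots,2^{\Lambda-1}$. Its nodes are the {\em dyadic intervals}. Each leaf lies in exactly $\Lambda$ of them, and each interval of positions is a disjoint union of at most $2\Lambda$ of them. In a depth-first ordering of $T$, every set $L(v)$ is an interval.

\medskip\noindent{\bf Learning models.}
At round $t=1,\dots,m$ the learner receives a triplet, predicts an answer, and then observes the true answer $\sigma_t$. The sequence is arbitrary. Let $\err(T)$ be the number of rounds on which $T$ disagrees with $\sigma_t$. The sequence is {\em realizable} if $\err(T)=0$ for some $T$. A learner is {\em efficient} if it runs in time polynomial in $n$ and $m$. Its predictions need not be consistent with any tree.

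\medskip\noindent{\bf Error measure.}
In the realizable setting we count mistakes. In the non-realizable setting the learner draws its prediction from a distribution $q_t$ over the four answers, and its {\em regret} is
\[
\sum_{t=1}^m\bigl(1-q_t(\sigma_t)\bigr)-\min_T\err(T).
\]
We assume that $m$ is known; the doubling trick removes this assumption. Since there are $n^{\scO(n)}$ hierarchies, exponential weights has regret $\scO(\sqrt{mn\log n})$, but it is not efficient.

\section{Online learning in the realizable case}\label{s:realizable}
Fix $T$. For distinct leaves $x,y$ with $v=\lca(x,y)$, we record two quantities. The {\em depth} $D(x,y)$ is the number of light edges between the root and $v$. The {\em side} $S(x,y)$ is $+1$ if $y$ is under the heavy child of $v$, is $-1$ if $x$ is, and is $0$ otherwise. We score the answers to a triplet by
\begin{equation}\label{e:score}
s(ab|c)=S(c,a)+S(c,b)+4D(a,b)-2D(a,c)-2D(b,c),\qquad s(\bot)=\tfrac32 .
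\end{equation}
The depths identify the answer when the two branching nodes of the triplet lie on different paths. The sides identify it when they lie on the same path.

\begin{lemma}\label{l:scores}
For every hierarchy $T$:
\begin{itemize}
\item[(i)] On every triplet, the answer of $T$ scores at least $1/2$ more than each other answer. All scores lie in $[-2-2d,\,2+4d]$.
\item[(ii)] There are vectors $p_x,p'_x$, $x\in L$, of squared norm at most $2\Lambda$, such that $\langle p_x,p'_y\rangle=S(x,y)+D(x,y)$ for all $x\ne y$.
\end{itemize}
\end{lemma}

\noindent{\bf \dps\ (Dichotomic Path Scores):}
Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most $1$. Given $X\in\mathcal K$, form the $n\times n$ matrix with entries $2\Lambda X_{x,n+y}$. Use its antisymmetric part as $S$ and its symmetric part as $D$ in (\ref{e:score}), and call the resulting scores $s_X$. After a mistake with prediction $\hat\sigma_t$, the algorithm stores the affine function $\gamma_t(X)=s_X(\sigma_t)-s_X(\hat\sigma_t)$. At every round it predicts an answer of highest score under
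\begin{equation}\label{e:ftrl}
\mathop{\rm argmax}_{X\in\mathcal K}\Bigl\{\ln\det(I+X)+\eta\sum_{\text{past mistakes }t}\gamma_t(X)\Bigr\},\qquad \eta=\frac1{32\,(40\Lambda)^2}.
\end{equation}

\begin{theorem}\label{t:dps}
\dps\ is deterministic and efficient. On every sequence and for every hierarchy $T$, its number of mistakes is
\[
\scO\Bigl(n\log^2n+\bigl(1+\log\kt(T)\bigr)\,\err(T)\Bigr).
\]
\end{theorem}

The proofs are in Appendix~\ref{as:realizable}. On a line tree $\kt(T)=1$, so a corrupted answer costs $\scO(1)$ mistakes. On any tree it costs $\scO(\log n)$. We will see that the factor in front of $\err(T)$ cannot be brought close to $1$ while the additive term remains nearly linear.

\section{Online learning in the non-realizable case}\label{s:nonrealizable}
To bound the regret we need to represent the answers of $T$ exactly, rather than up to a margin. We call $F:L^3\to\R$ a {\em pivot tensor of norm at most $\beta$} if
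\[
F(p,i,j)=u_i^\top\alpha_p\,u_j
\]
for some unit vectors $u_1,\dots,u_n$, in any dimension, and some matrices $\alpha_1,\dots,\alpha_n$ with $\|\alpha_p\|\le\beta$. The index $p$ is the {\em pivot}. Paths and dichotomies give such a representation.

\begin{lemma}\label{l:pivot}
For every hierarchy $T$ there are pivot tensors $F_1,F_2$ of norm at most $4\Lambda^{5/2}$ such that, for all distinct $a,b,c$,
\[
\ind{T\text{ answers }ab|c}=F_1(c,a,b)+F_2(a,b,c).
\]
\end{lemma}

We therefore consider the following linear game. At round $t$ the learner receives $(p_t,i_t,j_t)$ and outputs a real number $w_t$. It then observes an arbitrary $g_t\in[-1,1]$ and gains $g_tw_t$. Our building block solves the analogous game for matrices. It is a form of matrix multiplicative weights whose variance term is evaluated at the comparator, as in \cite{sl14}, combined with a truncation of the spectrum in the spirit of \cite{mi18}.

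\begin{lemma}\label{l:matrix}
For all $N$ and $\eta>0$ there is an algorithm, running in polynomial time, that receives $A_t\in\R^{N\times N}$, outputs $w_t$, and then observes $g_t\in[-1,1]$, such that for every matrix $V$ with $N$ rows of unit norm,
\[
\sum_tg_t\bigl(\langle A_t,VV^\top\rangle-w_t\bigr)\le\frac{N\ln N}\eta+\eta\sum_t\bigl(\|A_tV\|^2+\|A_t^\top V\|^2\bigr).
\]
No bound on the matrices $A_t$ is required.
\end{lemma}

\noindent{\bf \pb\ (Pivot Blocks):}
If $m<n$, output $0$ throughout. Otherwise set
\[
r=\lceil m/n\rceil,\qquad\lambda=\sqrt n,\qquad\theta=\sqrt{150\,m\ln n/\sqrt n}.
\]
The rounds sharing a pivot are grouped, in order of arrival, into {\em blocks} of $r$ rounds. \pb\ runs two copies of the algorithm of Lemma~\ref{l:matrix}, which are shared by all blocks. The first has coordinates $L\times L$ and rate $\eta_1=\lambda/(4r)$. The second has coordinates $L$ and rate $\eta_2=1/(64r)$.

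Suppose that round $t$ has input $(p,i,j)$ and is the $k$-th round of its block. Let $\omega=2-k/r$, and let $G=\sum_sg_s\,e_{i_s}e_{j_s}^\top$, the sum being over the earlier rounds of this block. The two copies receive, respectively,
\begin{equation}\label{e:AB}
A_t=\sum_{i',j'}G_{i'j'}\,e_{(i,j')}e_{(i',j)}^\top,\qquad
B_t=\omega\bigl(e_je_i^\top G+e_ie_j^\top G^\top\bigr),
\end{equation}
and return $a_t$ and $b_t$. Then \pb\ outputs
\[
w_t=\bigl(a_t+\lambda b_t+\lambda\omega G_{ij}\bigr)/\theta,
\]
and passes $g_t$ to both copies.

\begin{theorem}\label{t:pb}
On every sequence, and for every pivot tensor $F$ of norm at most $1$, \pb\ satisfies
\[
\sum_{t=1}^mg_t\bigl(F(p_t,i_t,j_t)-w_t\bigr)\le25\,n^{3/4}\sqrt{m\ln n}.
\]
\end{theorem}

The three terms of $w_t$ have the following roles. Squaring the gain of a block eliminates the pivot and leaves a quartic expression in the vectors $u_i$, which the first copy learns. When pairs of items recur, this copy may have a large variance. However, since the $u_i$ have unit norm, its variance {\em at the comparator} is only quadratic in them, so it can be learned in turn by the second copy. The variance of the second copy is bounded by the same quadratic expression plus a quantity that does not involve the comparator. The third term accounts for that quantity.

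\medskip\noindent{\bf \hpb\ (Hierarchical Pivot Blocks):}
List each triplet in increasing order. For each of its three resolved answers we run two copies of \pb, one for each tensor in Lemma~\ref{l:pivot}. Their outputs are rescaled, summed, and projected onto the simplex by the reduction of Cutkosky and Orabona \cite{co18}. The details are in Appendix~\ref{as:hpb}.

\begin{theorem}\label{t:hpb}
\hpb\ is efficient, and its regret on every sequence is $\scO(n^{3/4}\sqrt m\,\log^3n)$.
\end{theorem}

By the standard online-to-batch conversion, $\scO(n^{3/2}\log^6n/\epsilon^2)$ independent examples from an arbitrary distribution then suffice to reach expected excess error $\epsilon$ in polynomial time.

We complement Theorem~\ref{t:hpb} with a lower bound. It has to rest on a computational assumption, because exponential weights does better. An {\em equation} on $N$ variables consists of three distinct uniformly random indices $i_1,i_2,i_3$ and a sign $b$. In the {\em planted} case, $x\in\{\pm1\}^N$ is drawn uniformly once, and $b=x_{i_1}x_{i_2}x_{i_3}$, flipped independently with probability $\nu$. In the {\em null} case the signs are independent and uniform.

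\begin{hypothesis}[Noisy 3-XOR]\label{h:xor}
For all constants $c>0$ and $\nu\in(0,1/2)$, every randomized polynomial-time algorithm given at most $N^{3/2-c}$ independent equations distinguishes the planted case from the null case with advantage $o(1)$.
\end{hypothesis}

This hypothesis originates in \cite{fe02,al03} and is also known as sparse learning parity with noise. It is supported by sum-of-squares lower bounds \cite{gr01,sc08}.

\begin{theorem}\label{t:lower}
Assume Hypothesis~\ref{h:xor}, and fix $c\in(0,1/4)$.
\begin{itemize}
\item[(i)] Let $m=m(n)\ge n$ be polynomially bounded and efficiently computable. Every efficient learner has worst-case expected regret $\Omega\bigl(\min\{m,\ n^{3/4-c}\sqrt m\}\bigr)$.
\item[(ii)] No efficient learner makes at most $(8/7-c)\min_T\err(T)+n^{3/2-c}$ expected mistakes on every sequence. Nor can an efficient batch learner, given $n^{3/2-c}$ independent examples, always reach $8/7-c$ times the error of the best tree in expectation.
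\end{itemize}
Both statements hold even if the learner only competes with line trees.
\end{theorem}

\begin{remark}\label{r:local}
In online local learning \cite{ch14a,ch14b}, each item has one of a constant number of labels. The learner labels the few items shown at each round, receives an arbitrary bounded payoff, and competes with the best global labeling. For two items per round, regret $\scO(\sqrt{nm})$ is efficiently attainable \cite{ch14a}. For three items, the indicator of each triple of labels is a pivot tensor of norm at most $1$: let $u_i$ be the basis vector of the label of $i$. Theorem~\ref{t:pb} and inequality (\ref{e:co}) below then give regret $\scO(n^{3/4}\sqrt{m\log n})$. Theorem~\ref{t:lower}(i) applies as well, since the comparator in its proof answers according to one hidden bit per item.
\end{remark}

\noindent{\bf What remains open.}
In the realizable case we do not reach the optimal $\scO(n\log n)$ mistakes: a factor $\log n$ remains. With an additive term $\sctO(n)$, the best efficient approximation ratio is only located between $8/7$ and $\scO(\log n)$. Finally, \pb\ diagonalizes $n^2\times n^2$ matrices, so its running time is polynomial but far from practical.

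\begin{thebibliography}{99}
\small
\bibitem{agk21} J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. In {\em Proc. SODA}, 2021.
\bibitem{aho81} A. Aho, Y. Sagiv, T. Szymanski, and J. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. {\em SIAM J. Comput.}, 10(3), 1981.
\bibitem{al03} M. Alekhnovich. More on average case vs approximation complexity. In {\em Proc. FOCS}, 2003.
\bibitem{aow15} S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In {\em Proc. FOCS}, 2015.
\bibitem{amm26} N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.
\bibitem{aclm26a} D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.
\bibitem{aclm26b} D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817, 2026.
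\bibitem{av+23} D. Avdiukhin, G. Yaroslavtsev, D. Vainstein, O. Fischer, S. Das, and F. Mirza. Tree learning: Optimal algorithms and sample complexity. arXiv:2302.04492, 2023.
\bibitem{aclr15} P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In {\em Proc. COLT}, 2015.
\bibitem{bm16} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In {\em Proc. COLT}, 2016.
\bibitem{cm23} V. Chatziafratis and K. Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. In {\em Proc. FOCS}, 2023.
\bibitem{cdw15} A. Chester, R. Dondi, and A. Wirth. Resolving rooted triplet inconsistency by dissolving multigraphs. In {\em Proc. TAMC}, 2013.
\bibitem{ch14a} P. Christiano. Online local learning via semidefinite programming. In {\em Proc. STOC}, 2014.
\bibitem{ch14b} P. Christiano. Open problem: Online local learning. In {\em Proc. COLT}, 2014.
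\bibitem{co18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In {\em Proc. COLT}, 2018.
\bibitem{dls13} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In {\em Proc. NIPS}, 2013.
\bibitem{ek18} E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. In {\em Proc. SODA}, 2018.
\bibitem{fe02} U. Feige. Relations between average case complexity and approximation complexity. In {\em Proc. STOC}, 2002.
\bibitem{frs18} D. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In {\em Proc. COLT}, 2018.
\bibitem{gr01} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. {\em Theoret. Comput. Sci.}, 259, 2001.
\bibitem{hks12} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In {\em Proc. COLT}, 2012.
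\bibitem{hkm23} J.-T. Hsieh, P. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In {\em Proc. SODA}, 2023.
\bibitem{mi18} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. {\em Ann. Statist.}, 46(6A), 2018.
\bibitem{sc08} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In {\em Proc. FOCS}, 2008.
\bibitem{ss12} S. Shalev-Shwartz. Online learning and online convex optimization. {\em Foundations and Trends in Machine Learning}, 4(2), 2012.
\bibitem{st83} D. Sleator and R. Tarjan. A data structure for dynamic trees. {\em J. Comput. System Sci.}, 26(3), 1983.
\bibitem{sl14} J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In {\em Proc. ICML}, 2014.
\bibitem{vrg19} F. Vitale, A. Rajagopalan, and C. Gentile. Flattening a hierarchical clustering through active learning. arXiv:1906.09458, 2019.
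\end{thebibliography}

\appendix

\section{Missing material from Section \ref{s:intro}}\label{as:intro}
\subsection{Further related work}
A learner that chooses its own triplets can recover a binary hierarchy with $\scO(n\log n)$ queries, even under independent noise \cite{ek18}. Such algorithms insert one item at a time by binary search, which is not possible when an adversary supplies the triplets. Arvanitakis et al.\ learn trees from uniformly sampled quartets with random noise \cite{aclm26a}, and refute random systems of triplet and quartet constraints \cite{aclm26b}. Our upper bounds assume no randomness in either the questions or the answers. Alon, Moran and Moran \cite{amm26} study the learning of linear orders from counterexamples. The general correspondence between martingale inequalities and online algorithms, of which Lemma~\ref{l:matrix} is an instance, is developed in \cite{frs18}.

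\section{Missing material from Section \ref{s:realizable}}\label{as:realizable}

\subsection{Proof of Lemma \ref{l:scores}}
\begin{proof}
(i) Let $v$ be the lowest common ancestor of the triplet. If $T$ answers $\bot$, the three items lie under distinct children of $v$, so the depth terms in (\ref{e:score}) cancel. At most one item lies under the heavy child. Hence every resolved answer has score in $[-2,1]$.

Suppose now that $T$ answers $ab|c$, and let $u$ be the child of $v$ above $a$ and $b$. Then $S(c,a)=S(c,b)$ and $D(a,c)=D(b,c)$. Put $\Delta=D(a,b)-D(a,c)\in[0,d]$. We have
\[
s(ab|c)=2S(c,a)+4\Delta,\qquad s(bc|a)=S(a,b)-S(c,a)-2\Delta,
\]
and symmetrically for $ac|b$. If $u$ is heavy then $S(c,a)=1$, and if $u$ is light then $\Delta\ge1$. In both cases $s(ab|c)\ge2$, while the other two resolved answers score at most $0$. The same formulas give the stated range.

(ii) Take two depth-first orderings $\pi_1,\pi_2$ of the leaves. Both visit the heavy child of each node first, and they visit its light children in opposite orders. Then
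\[
S(x,y)=\tfrac12\,\mathrm{sgn}\bigl(\pi_1(x)-\pi_1(y)\bigr)+\tfrac12\,\mathrm{sgn}\bigl(\pi_2(x)-\pi_2(y)\bigr).
\]
For one ordering $\pi$, take a coordinate for each dyadic interval $I$ other than the root, and let $I'$ be the sibling of $I$. Set $f_x(I)=\pm\ind{\pi(x)\in I}$, with the plus sign when $I$ lies to the right of $I'$, and set $f'_y(I)=\ind{\pi(y)\in I'}$. These vectors have squared norm $\Lambda-1$. For $x\ne y$ exactly one coordinate contributes to $\langle f_x,f'_y\rangle$, and it contributes $\mathrm{sgn}(\pi(x)-\pi(y))$. Concatenating the vectors for $\pi_1$ and $\pi_2$, each divided by $\sqrt2$, represents $S$.

Finally, $D(x,y)$ is the inner product of the indicator vectors of the light internal ancestors of $x$ and of $y$. These have squared norm at most $d\le\Lambda$, and we append them.
\end{proof}

\subsection{Proof of Theorem \ref{t:dps}}
\begin{proof}
Write $\|\cdot\|_\infty$ for the largest absolute entry, and let $\Phi(X)=\ln\det(I+X)$. By Hadamard's inequality, $0\le\Phi\le2n\ln2$ on $\mathcal K$. With $Y=I+X$, the second derivative of $\Phi$ in a symmetric direction $H$ is $-\|Y^{-1/2}HY^{-1/2}\|^2$. Moreover,
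\[
|H_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\;\|Y^{-1/2}HY^{-1/2}\|\le2\,\|Y^{-1/2}HY^{-1/2}\|.
\]
So $-\Phi$ is $\frac14$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|_\infty$. The absolute values of the coefficients in (\ref{e:score}) sum to $10$, so each $\gamma_t$ is $40\Lambda$-Lipschitz in this norm.

We use the standard bound for follow-the-regularized-leader \cite[Theorem 2.11]{ss12}. With a $\kappa$-strongly convex regularizer and $M$ convex $\ell$-Lipschitz losses, the regret is at most the range of the regularizer plus $M\ell^2/\kappa$. Apply it to the losses $-\gamma_t$ on the $M$ mistaken rounds, with regularizer $-\Phi/\eta$. Let $X_t$ be the maximizer in (\ref{e:ftrl}). For every $X\in\mathcal K$,
\begin{equation}\label{e:ftrlbound}
\sum_t\bigl(\gamma_t(X)-\gamma_t(X_t)\bigr)\le\frac{2n\ln2}\eta+4\eta(40\Lambda)^2M=\scO(n\Lambda^2)+\frac M8 .
\end{equation}

If $X_t$ is computed exactly then $\gamma_t(X_t)\le0$. By strong concavity, the ellipsoid method finds $X_t$ within $1/(320\Lambda)$ in every entry in polynomial time. Predicting with this approximation still gives $\gamma_t(X_t)\le1/8$.

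Let $X$ be the Gram matrix of the vectors of Lemma~\ref{l:scores}(ii), divided by $2\Lambda$. Then $X\in\mathcal K$. Since $S$ is antisymmetric and $D$ is symmetric, $s_X$ coincides with the scores of $T$. By Lemma~\ref{l:scores}(i), $\gamma_t(X)\ge1/2$ when $T$ agrees with $\sigma_t$, and $\gamma_t(X)\ge-4-6d$ otherwise. Substituting into (\ref{e:ftrlbound}) yields
\[
M/4\le\scO(n\Lambda^2)+(6d+5)\,\err(T).
\]
The claim follows from $d\le\log_2\kt(T)$.
\end{proof}

\section{Missing material from Section \ref{s:nonrealizable}}

\subsection{Proof of Lemma \ref{l:pivot}}
\begin{proof}
$T$ answers $ab|c$ if and only if there are a node $v$ and a child $u$ of $v$ with $a,b\in L(u)$ and $c\in L(v)\setminus L(u)$. Such a pair $(v,u)$ is unique. If $u$ is heavy, the path from the root to $c$ leaves $v$ by a light edge. If $u$ is light, $(v,u)$ is a light edge above $a$. So, writing $h(v)$ for the heavy child of $v$, the claimed identity holds with
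\begin{align*}
F_1(p,i,j)&=\sum_{(v,u)}\ind{i\in L(h(v))}\,\ind{j\in L(h(v))},\\
F_2(p,i,j)&=\sum_{(v,u)}\ind{i\in L(u)}\,\ind{j\in L(v)\setminus L(u)},
\end{align*}
where both sums range over the at most $\Lambda$ light edges $(v,u)$ above $p$.

Fix a depth-first ordering. Let $u_i$ be the indicator vector of the dyadic intervals containing leaf $i$, divided by $\sqrt\Lambda$; it has unit norm. Each set $J$ appearing in the sums is a union of at most two intervals, hence a disjoint union of at most $4\Lambda$ dyadic intervals. Let $\phi_J$ be $\sqrt\Lambda$ times the indicator vector of these intervals. Then $\langle\phi_J,u_i\rangle=\ind{i\in J}$ and $\|\phi_J\|\le2\Lambda$.

Each sum is thus of the form $u_i^\top\alpha_pu_j$, where $\alpha_p$ is a sum of at most $\Lambda$ matrices $\phi_I\phi_J^\top$ of norm at most $4\Lambda^2$. For fixed $p$ the sets $J$ tested by $j$ are pairwise disjoint, so these matrices are orthogonal. Therefore $\|\alpha_p\|\le4\Lambda^{5/2}$.
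\end{proof}

\subsection{Proof of Lemma \ref{l:matrix}}
\begin{proof}
Let $C_t=(A_t+A_t^\top)/2$. Let $\bar C_t$ be obtained from $C_t$ by clipping its eigenvalues to $[-\frac1{2\eta},\frac1{2\eta}]$. The algorithm is
\[
H_t=\sum_{s\le t}\bigl(\eta g_s\bar C_s-\eta^2\bar C_s^2\bigr),\qquad w_t=N\,\frac{\tr(e^{H_{t-1}}\bar C_t)}{\tr\,e^{H_{t-1}}}.
\]
For $|g|\le1$ and $|x|\le1/2$ we have $e^{gx-x^2}\le1+gx$. Together with the Golden--Thompson inequality $\tr\,e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$, this gives
\[
\tr\,e^{H_t}\le\tr\bigl(e^{H_{t-1}}(I+\eta g_t\bar C_t)\bigr)=\bigl(1+\eta g_tw_t/N\bigr)\,\tr\,e^{H_{t-1}}.
\]
Hence $\lambda_{\max}(H_m)\le\ln N+\frac\eta N\sum_tg_tw_t$. The matrix $Z=VV^\top$ is positive semidefinite with trace $N$, so $\langle H_m,Z\rangle\le N\lambda_{\max}(H_m)$. That is,
\[
\sum_tg_t\bigl(\langle\bar C_t,Z\rangle-w_t\bigr)\le\frac{N\ln N}\eta+\eta\sum_t\langle\bar C_t^2,Z\rangle .
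\]

Clipping moves an eigenvalue $x$ by $\max\{0,|x|-\frac1{2\eta}\}\le\eta x^2/2$. Thus $g_tC_t\preceq g_t\bar C_t+\frac\eta2C_t^2$, and clearly $\bar C_t^2\preceq C_t^2$. We may therefore replace $\bar C_t$ by $C_t$ in the last display, at the price of replacing the factor $\eta$ in front of the sum by $3\eta/2$. To conclude, note that $\langle C_t,Z\rangle=\langle A_t,Z\rangle$ and
\[
\langle C_t^2,Z\rangle=\|C_tV\|^2\le\tfrac12\bigl(\|A_tV\|^2+\|A_t^\top V\|^2\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:pb}}
\begin{proof}
If $m<n$ the claim follows from $|F|\le1$. So let $m\ge n$, which implies $r\le2m/n$. There are at most $n$ complete blocks and at most one incomplete block per pivot, hence at most $2n$ blocks.

Write $F(p,i,j)=u_i^\top\alpha_pu_j$. Let $U$ have rows $u_i$, let $K=UU^\top$, and let $V$ have rows $u_i\otimes u_j$, indexed by $(i,j)\in L\times L$. All rows of $U$ and $V$ have unit norm.

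\medskip\noindent{\em The potential.}
To a block that has had $k$ rounds and has accumulated the matrix $G$ we assign
\[
\Psi=\|U^\top GU\|^2+\lambda\Bigl(2-\frac kr\Bigr)P(G),\qquad P(G)=\|GU\|^2+\|G^\top U\|^2+\|G\|^2 .
\]
An empty block has potential $0$. Consider round $t$, with $G,i,j,\omega$ as in the algorithm, and put $P_t=P(G)$. The round replaces $G$ by $G+g_te_ie_j^\top$. The four squared norms $\|U^\top GU\|^2$, $\|GU\|^2$, $\|G^\top U\|^2$, $\|G\|^2$ then increase by $g_t^2$ plus $2g_t$ times
\[
(KGK)_{ij},\qquad(GK)_{ij},\qquad(KG)_{ij},\qquad G_{ij},
\]
respectively. Meanwhile the coefficient of $P$ drops from $\lambda(\omega+1/r)$ to $\lambda\omega$.

The entry of $VV^\top$ in row $(i,j')$ and column $(i',j)$ is $K_{ii'}K_{j'j}$. So (\ref{e:AB}) gives
\[
\langle A_t,VV^\top\rangle=(KGK)_{ij},\qquad\langle B_t,K\rangle=\omega\bigl((GK)_{ij}+(KG)_{ij}\bigr).
\]
Since $1\le\omega\le2$, the potential of the block increases by at most
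\begin{equation}\label{e:increment}
2g_t\Bigl(\langle A_t,VV^\top\rangle+\lambda\langle B_t,K\rangle+\lambda\omega G_{ij}\Bigr)+1+6\lambda-\frac\lambda rP_t .
\end{equation}

\noindent{\em The variances.}
Row $(i,j')$ of $A_tV$ is $\bigl(\sum_{i'}G_{i'j'}u_{i'}\bigr)\otimes u_j$, and all other rows vanish. Hence $\|A_tV\|=\|G^\top U\|$. Similarly, row $(i',j)$ of $A_t^\top V$ is $u_i\otimes\sum_{j'}G_{i'j'}u_{j'}$, so $\|A_t^\top V\|=\|GU\|$. Therefore
\begin{equation}\label{e:varA}
\|A_tV\|^2+\|A_t^\top V\|^2\le P_t .
\end{equation}
For $B=e_je_i^\top G$ we have $\|BU\|\le\|GU\|$ and $\|B^\top U\|=\|G^\top e_i\|\,\|u_j\|\le\|G\|$. The same bounds hold for $e_ie_j^\top G^\top$, with $G^\top$ in place of $G$. Thus
\begin{equation}\label{e:varB}
\|B_tU\|^2+\|B_t^\top U\|^2\le2\omega^2\bigl(\|GU\|^2+\|G^\top U\|^2+2\|G\|^2\bigr)\le16P_t .
\end{equation}

\noindent{\em Summing up.}
Let $\Psi_{\rm tot}$ be the sum of the final potentials of all blocks. Sum (\ref{e:increment}) over $t$, and apply Lemma~\ref{l:matrix} to the two copies with comparators $V$ and $U$. By (\ref{e:varA}), (\ref{e:varB}) and the definition of $w_t$,
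\[
\Psi_{\rm tot}\le2\theta\sum_tg_tw_t+\frac{4n^2\ln n}{\eta_1}+\frac{2\lambda n\ln n}{\eta_2}+7\lambda m+\Bigl(2\eta_1+32\lambda\eta_2-\frac\lambda r\Bigr)\sum_tP_t .
\]
The last coefficient is zero by the choice of $\eta_1$ and $\eta_2$. The three middle terms are at most $32$, $256$ and $7$ times $\sqrt n\,m\ln n$, respectively. Hence
\begin{equation}\label{e:psitot}
\Psi_{\rm tot}\le2\theta\sum_tg_tw_t+300\sqrt n\,m\ln n .
\end{equation}

On a block with pivot $p$ and final matrix $G$, the comparator gains
\[
\langle\alpha_p,U^\top GU\rangle\le\|U^\top GU\|\le\sqrt\Psi\le\frac\theta2+\frac\Psi{2\theta}.
\]
Summing over at most $2n$ blocks and using (\ref{e:psitot}),
\[
\sum_tg_t\bigl(F(p_t,i_t,j_t)-w_t\bigr)\le n\theta+\frac{150\sqrt n\,m\ln n}\theta=2\sqrt{150}\;n^{3/4}\sqrt{m\ln n}.
\]
Since $2\sqrt{150}<25$, the proof is complete.
\end{proof}

\subsection{Hierarchical Pivot Blocks (\hpb) and the proof of Theorem \ref{t:hpb}}\label{as:hpb}
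We first recall the reduction of \cite{co18}. Let $q$ be the Euclidean projection of a vector $w$ onto the probability simplex. Let $z=(w-q)/\|w-q\|$, with $z=0$ if $w=q$. For a payoff vector $\rho$ put $g=\rho-\|\rho\|z$. Every $f$ in the simplex satisfies $\langle z,q-f\rangle\ge0$, so
\[
\langle\rho,w-q\rangle\le\|\rho\|\,\|w-q\|\le\|\rho\|\,\langle z,w-f\rangle .
\]
Adding $\langle\rho,f-w\rangle$ to both sides gives
\begin{equation}\label{e:co}
\langle\rho,f-q\rangle\le\langle g,f-w\rangle,\qquad\text{where }\|g\|\le2\|\rho\|.
\end{equation}

Number the resolved answers $1,2,3$ by the position of the odd item in the triplet, and give $\bot$ the number $4$. If answer $k\le3$ reads $ab|c$ at round $t$, its two copies of \pb\ receive $(c,a,b)$ and $(a,b,c)$. Let $w_{t,k}$ be $4\Lambda^{5/2}$ times the sum of their outputs, and let $w_{t,4}=1-\sum_{k\le3}w_{t,k}$. \hpb\ predicts with the projection $q_t$ of $w_t$.

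On observing $\sigma_t$, it forms the vector $g_t$ as above from $\rho=e_{\sigma_t}$. It returns $(g_{t,k}-g_{t,4})/3$ to both copies of answer $k$. This number lies in $[-1,1]$ because $\|g_t\|\le2$.

\begin{proof}[Proof of Theorem \ref{t:hpb}]
Fix $T$, and let $f_t$ be the indicator vector of its answer at round $t$. The regret against $T$ is $\sum_t\langle e_{\sigma_t},f_t-q_t\rangle$. The coordinates of both $f_t$ and $w_t$ sum to one, so by (\ref{e:co}) this is at most
\[
\sum_t\langle g_t,f_t-w_t\rangle=\sum_{k\le3}\sum_t(g_{t,k}-g_{t,4})(f_{t,k}-w_{t,k}).
\]
By Lemma~\ref{l:pivot}, the right-hand side is $12\Lambda^{5/2}$ times the sum of the regrets of the six copies against pivot tensors of norm at most $1$. Theorem~\ref{t:pb} bounds it by $\scO(n^{3/4}\sqrt m\,\log^3n)$.

Each round requires a constant number of spectral computations on matrices of order at most $n^2$ with polynomially bounded entries. Theorem~\ref{t:pb} holds for any feedback in $[-1,1]$, including a rounded one. Computing outputs and feedback to inverse-polynomial accuracy therefore adds only $\scO(1)$ to the regret.
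\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{t:lower}}
\begin{proof}
{\em The tree.} Let $N=\lfloor n/6\rfloor$. We use the items $(k,i,s)$, with group $k\in\{1,2,3\}$, variable $i\le N$ and sign $s\in\{\pm1\}$. The remaining items are never shown. Given $x\in\{\pm1\}^N$, the {\em value} of $(k,i,s)$ is $sx_i$. Order the items by listing first those of value $+1$ and then those of value $-1$, each half being sorted by increasing group. Let $T_x$ be the line tree whose clusters are the prefixes of this order. In every triplet its odd item is the last one.

All our triplets contain one item from each group. For an answer $\sigma$, let $\chi(\sigma)=1$ if the odd item is in group $3$, $\chi(\sigma)=-1$ if it is in group $1$, and $\chi(\sigma)=0$ otherwise. Let $v=(v_1,v_2,v_3)$ be the values of the three items. The answer of $T_x$ has $\chi=1$ exactly when $v_3=-1$ or $v=(1,1,1)$. It has $\chi=-1$ exactly when $v=(-1,1,1)$. So, for uniform $v$,
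\begin{equation}\label{e:corr}
\E[v_1v_2v_3\,\chi]=0+\tfrac18+\tfrac18=\tfrac14 .
\end{equation}

\noindent{\em The reduction.} Its parameters are integers $e,h\ge1$ and a number $\epsilon\in(0,1]$. We are given $e$ equations. For each equation $(i_1,i_2,i_3,b)$, draw independent uniform signs $s_1,s_2,s_3$ and set $b'=bs_1s_2s_3$. Show the triplet $\{(k,i_k,s_k):k\le3\}$ for $h$ consecutive rounds. In each of them, independently, declare odd the item of group $1$, $2$ or $3$ with probability
\[
\frac{1-\epsilon b'}3,\qquad\frac13,\qquad\frac{1+\epsilon b'}3,
\]
respectively. A prediction $\hat\sigma$ is then correct with probability at most $\frac13+\frac\epsilon3b'\chi(\hat\sigma)$, with equality if it is resolved. The distinguisher runs the learner and computes the average $Z\in[-1,1]$ of $b'\chi(\hat\sigma_t)$ over these $eh$ rounds.

In the planted case $v$ is uniform, and $b'$ is $v_1v_2v_3$ flipped with probability $\nu$. By (\ref{e:corr}), $T_x$ is correct with probability
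\begin{equation}\label{e:acc}
\frac13+\frac{\epsilon(1-2\nu)}{12}.
\end{equation}

In the null case, each $b'$ is uniform given its triplet and all earlier equations and rounds. The learner can only learn about it from fewer than $h$ answers. For $\epsilon\le1/2$, the Kullback--Leibler divergence between the laws of one answer under $b'=1$ and $b'=-1$ is $\frac{2\epsilon}3\ln\frac{1+\epsilon}{1-\epsilon}\le2\epsilon^2$. By Pinsker's inequality, the conditional mean of $b'\chi(\hat\sigma_t)$ is then at most $\mu=\epsilon\sqrt h$. If $h=1$ we may take $\mu=0$ for any $\epsilon$. Azuma's inequality over the $e$ equations gives, for every constant $\delta>0$,
\begin{equation}\label{e:null}
\Pr_{\rm null}(Z>\mu+\delta)\le\exp(-\Omega(e)).
\end{equation}

\noindent{\em Part (i).} Take $\nu=1/4$, $e=\min\{m,\lfloor N^{3/2-2c}\rfloor\}$, $h=\lfloor m/e\rfloor$ and $\epsilon=1/(32\sqrt h)$. Fill the remaining $m-eh$ rounds with uniformly random resolved answers on a fixed triplet. On those rounds the learner does no better than $T_x$ in expectation. By (\ref{e:acc}), the expected regret in the planted case is at least
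\[
\frac{\epsilon eh}3\Bigl(\frac18-\E Z\Bigr).
\]
Suppose that the learner's worst-case expected regret is at most $\epsilon eh/96$ for infinitely many $n$. For these $n$ we have $\E Z\ge3/32$, and since $Z\le1$, also $\Pr(Z>1/16)\ge1/32$. In the null case $\mu=1/32$, so this probability is $o(1)$ by (\ref{e:null}). This contradicts Hypothesis~\ref{h:xor}. Since $eh\ge m/2$, the regret is therefore at least
\[
\frac{\epsilon eh}{96}=\Omega(\sqrt{em})=\Omega\bigl(\min\{m,\ n^{3/4-c}\sqrt m\}\bigr).
\]

\noindent{\em Part (ii).} Take $\nu=c$, $\epsilon=h=1$ and $e=m=\lfloor N^{3/2-c/2}\rfloor$. By (\ref{e:acc}), $T_x$ errs with probability $7/12+c/6$. In the planted case, the supposed learner has expected error rate at most
\[
\Bigl(\frac87-c\Bigr)\Bigl(\frac7{12}+\frac c6\Bigr)+o(1)\le\frac23-\frac c3
\]
for large $n$. Thus $\E Z\ge c$, and $\Pr(Z>c/2)\ge c/2$. In the null case this probability is $o(1)$ by (\ref{e:null}) with $\mu=0$, again contradicting Hypothesis~\ref{h:xor}.

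Finally, given $x$, these examples are independent and identically distributed. A batch learner can therefore be trained on the first half of them, with $Z$ computed on the second half, and the same argument applies.
\end{proof}

\end{document}
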